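\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,cite}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A sharp Lyapunov gap for risk-sensitive games]{Nonzero-Sum Risk-Sensitive Stochastic Differential Games: A Sharp Lyapunov Gap for Stationary Nash Equilibria}
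\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two-player nondegenerate stochastic differential games in $\Rd$ with risk-sensitive ergodic criteria, additive drift and costs, and a Foster--Lyapunov function whose rate exceeds the running costs by a gap that tends to infinity. For $d\ge2$ we show that such a game need not have a Nash equilibrium in stationary Markov strategies, contrary to the existence theorem stated in arXiv:2206.12067. We also find the exact threshold. Let $\beta,\gamma\ge1$ be nondecreasing doubling functions. Consider the games with a bounded, Lipschitz, uniformly elliptic diffusion matrix, drift $O(\beta(|x|))$, costs $O(\beta(|x|)^2)$, and gap at least of order $\gamma(|x|)$. For $d\ge 2$, all of them have a stationary Nash equilibrium if and only if $\int_1^\infty\gamma(s)/\beta(s)\,ds=\infty$. The counterexamples have smooth coefficients, a constant diffusion matrix and two actions per player. For $d=1$ any gap that tends to infinity suffices.
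\end{abstract}

\maketitle

\section{Introduction}

We study how far a Lyapunov rate must exceed the running costs for a nonzero-sum risk-sensitive stochastic differential game to have a stationary Nash equilibrium. The risk-sensitive ergodic cost is the growth rate of an exponential moment. For diffusions in $\Rd$ it is usually identified with a generalized principal eigenvalue; see \cite{AB}, \cite{ABS} and the survey \cite{BB}. When the running costs $\bar r_i$ are unbounded, the standard tool is a function $\cV\ge1$ with $\cL^u\cV\le-\ell\cV$ near infinity for all actions $u$, where $\cL^u$ is the generator. The costs can be tied to the rate $\ell$ in two ways:
\begin{align}
&\limsup_{|x|\to\infty}\ \max_{i,u}\bar r_i(x,u)/\ell(x)<1,\label{prop}\\
&\Gamma(x):=\ell(x)-\max_{i,u}\bar r_i(x,u)\to\infty\quad\text{as }|x|\to\infty.\label{gap}
\end{align}
We call $\Gamma$ the \emph{gap}. Biswas and Saha \cite{BS} solve the zero-sum game under \eqref{prop}. They build on Arapostathis, Biswas and Saha \cite{ABS}, who relate the principal eigenvalue to the recurrence of the ground state diffusion and study its continuity in the control.

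For nonzero-sum games, equilibria are obtained by a fixed point argument when the drift and the costs are additive in the players' actions. This goes back to Borkar and Ghosh \cite{BG} in the risk-neutral case. Risk-sensitive versions appear in \cite{GKP} and, for reflected diffusions, in \cite{GP}. The work closest to ours is that of Ghosh, Kumar, Pal and Pradhan \cite{GKPP}. Their Theorem 5.1 asserts that an additive game has a stationary Nash equilibrium under the weaker condition \eqref{gap}.\footnote{Hypotheses and theorem numbers from \cite{GKPP} refer to the arXiv version. We have not compared it with the journal version. Nothing here concerns the bounded cost alternative, Assumption 2(i) of \cite{GKPP}.} However, the proof of their continuity result, Theorem 4.3, uses a bound of the form \eqref{prop}, which does not follow from \eqref{gap}.

In this paper we show that \eqref{gap} is too weak and that \eqref{prop} is often much stronger than necessary. Our results, all for additive nondegenerate games, are the following.
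\begin{itemize}
\item \emph{Nonexistence.} In every dimension $d\ge2$ there is a game that satisfies all the hypotheses of \cite[Theorem 5.1]{GKPP} and has no Nash equilibrium in stationary Markov strategies, pure or mixed (Theorem \ref{Tnon}).
\item \emph{A sharp integral test.} Let $d\ge2$ and let $\beta,\gamma\ge1$ be nondecreasing and doubling. Consider the games satisfying \eqref{gap} with a bounded, Lipschitz, uniformly elliptic diffusion matrix, drift $O(\beta(|x|))$, costs $O(\beta(|x|)^2)$ and gap at least of order $\gamma(|x|)$. They all have a stationary Nash equilibrium if and only if
\begin{equation}\label{test}
\int_1^\infty\frac{\gamma(s)}{\beta(s)}\,ds=\infty
\end{equation}
(Theorem \ref{Tmain}). For drifts of order $|x|^p$ with $p>1$, the costs can be of order $|x|^{2p}$, and the critical power for the gap is $|x|^{p-1}$.
\item \emph{Dimension one.} For $d=1$, condition \eqref{gap} suffices without these additional bounds (Theorem \ref{Texist}).
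\end{itemize}

Stationary equilibria are known to fail for some discounted games in discrete time \cite{LM}, where the nonconvexity of the sets of one-shot equilibria is essential. Additivity removes that obstruction. In our example the value of one player's control problem jumps when her opponent changes his strategy outside an arbitrarily large ball.

Section 2 sets up the game. Section 3 develops the eigenvalue theory that holds under \eqref{gap} alone. Section 4 proves existence and Section 5 constructs the counterexample. The standard results that we use are stated in the Appendix.

\section{Problem description}

We use the model of \cite{GKPP}. Player $i\in\{1,2\}$ has a compact metric action space $U_i$, and $j$ always denotes the other player. Let $V_i$ be the set of probability measures on $U_i$. We are given continuous functions
\[
\bar b:\Rd\times U_1\times U_2\to\Rd,\qquad \bar r_i:\Rd\times U_1\times U_2\to[0,\infty),\qquad \sigma:\Rd\to\RR^{d\times d}.
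\]
Write $b(x,v_1,v_2)$ and $r_i(x,v_1,v_2)$ for the integrals of $\bar b$ and $\bar r_i$ against $v_1\otimes v_2$, and put $a=\frac12\sigma\sigma^{\mathsf T}$. The state solves
\begin{equation}\label{sde}
dX(t)=b(X(t),v_1(t),v_2(t))\,dt+\sigma(X(t))\,dW(t),
\end{equation}
where $W$ is a standard Wiener process. The open ball of radius $R$ about the origin is $B_R$.

\begin{assumption}\label{A1}
The functions $\bar b,\bar r_i,\sigma$ are locally Lipschitz in $x$, uniformly in $u=(u_1,u_2)$. The matrix $a$ is uniformly positive definite on each ball. For some constant $C_0$,
\[
\langle\bar b(x,u),x\rangle^++\|\sigma(x)\|^2\le C_0(1+|x|^2).
\]
\end{assumption}

The set $\cA_i$ of admissible strategies consists of the $V_i$-valued nonanticipative functionals of $X$. Under Assumption \ref{A1}, each admissible pair determines a unique nonexplosive weak solution of \eqref{sde} \cite[Section 2.2]{ABG}. The set $\cS_i$ of stationary Markov strategies consists of the measurable maps $\Rd\to V_i$, identified when they agree a.e. We write $\cS=\cS_1\times\cS_2$. The set $\cS_i$ is convex, compact and metrizable in a weak* topology \cite[Section 2.4]{ABG}. In this topology $v_i^n\to v_i$ means that
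\begin{equation}\label{top}
\int_{\Rd}f(x)\int_{U_i}g(x,u_i)\,\bigl(v_i^n(x)-v_i(x)\bigr)(du_i)\,dx\to0
\end{equation}
for all $f\in L^1\cap L^2$ and all bounded continuous $g$.

Let $\cW=\bigcap_{p<\infty}W^{2,p}_{\rm loc}(\Rd)$. Differential equations and inequalities hold almost everywhere unless we say otherwise. For $v\in\cS$, and in particular for a constant action pair $u$, define
\begin{gather*}
\cL^v\psi=a_{kl}\partial_{kl}\psi+\langle b(x,v(x)),\nabla\psi\rangle,\qquad
\cP_i^v\psi=\cL^v\psi+r_i(x,v(x))\psi,\\
\cG_1^{v_2}\psi=\min_{u_1\in U_1}\cP_1^{u_1,v_2}\psi,\qquad
\cG_2^{v_1}\psi=\min_{u_2\in U_2}\cP_2^{v_1,u_2}\psi .
\end{gather*}
We call $v_i\in\cS_i$ a \emph{minimizing selector} of $\cG_i^{v_j}\psi$ if $\cP_i^v\psi=\cG_i^{v_j}\psi$. One exists for each $\psi\in\cW$, by measurable selection.

\begin{assumption}\label{A2}
There are $\cV\in C^2(\Rd)$ with $\cV\ge1$, a positive continuous function $\ell$, a constant $\tilde\alpha$ and a compact set $\tilde K$ such that
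\[
\max_u\cL^u\cV\le\tilde\alpha\Ind_{\tilde K}-\ell\cV,
\]
and the gap $\Gamma$ satisfies \eqref{gap}.
\end{assumption}

\begin{assumption}\label{A3}
We have $\bar b(x,u)=\bar b_1(x,u_1)+\bar b_2(x,u_2)$ and $\bar r_i(x,u)=\bar r_{i,1}(x,u_1)+\bar r_{i,2}(x,u_2)$, where the summands satisfy the regularity and growth conditions above.
\end{assumption}

These are Assumptions 1, 2(ii) and 3 of \cite{GKPP}.

\subsection{The cost criterion and the growth classes}
Player $i$ minimizes
\[
\rho_i(x,v_1,v_2)=\limsup_{T\to\infty}\frac1T\log\EE_x^{v_1,v_2}\Bigl[e^{\int_0^Tr_i(X(t),v_1(t),v_2(t))\,dt}\Bigr].
\]
A pair $v\in\cS$ is a \emph{stationary Nash equilibrium} if, for each $i$ and $x$, the strategy $v_i$ minimizes $\rho_i$ over $\cA_i$ when $v_j$ is held fixed.

A \emph{growth function} is a nondecreasing function $\beta:[0,\infty)\to[1,\infty)$ with $\beta(2s)\le C\beta(s)$ for some $C$. It grows at most polynomially, and $\beta(s+1)/\beta(s)$ is bounded. Given growth functions $\beta$ and $\gamma$, let $\fC_d(\beta,\gamma)$ be the class of games in $\Rd$ that satisfy Assumptions \ref{A1}--\ref{A3}, whose matrix $a$ is bounded, globally Lipschitz and uniformly elliptic, and for which
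\begin{equation}\label{class}
|\bar b(x,u)|\le C\beta(|x|),\qquad \bar r_i(x,u)\le C\beta(|x|)^2,\qquad \Gamma(x)\ge C^{-1}\gamma(|x|)-C
\end{equation}
with some constant $C$.

The test \eqref{test} arises as follows. The paths that dominate the exponential moment are those of a diffusion twisted by an eigenfunction. The Lyapunov inequality forces $\int\Gamma\,dt$ to be finite along an excursion of this diffusion. Its speed is $O(\beta)$, so under \eqref{test} it cannot reach infinity. When \eqref{test} fails, it can reach infinity in finite time. A player can then turn these paths back by acting arbitrarily far away, and so change the other player's cost by a fixed amount.

\section{The eigenvalue problem under an arbitrary gap}

In this section Assumptions \ref{A1} and \ref{A2} are in force. The results are versions of facts from \cite{ABS} and \cite{GKPP}. We give short proofs to make clear that \eqref{prop} is not used.

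Choose $R_0$ such that $\tilde K\subset B_{R_0}$ and $\Gamma\ge1$ outside $B_{R_0}$. For some constant $\kappa_0>0$,
\begin{equation}\label{lyap}
\cP_i^v\cV\le(\kappa_0\Ind_{B_{R_0}}-1)\cV\qquad\text{for all }v\in\cS,\ i=1,2.
\end{equation}
For a positive $\psi\in\cW$, the \emph{twisted generator} is $\tL^{v,\psi}=\cL^v+2\langle a\nabla\log\psi,\nabla\rangle$. For positive $\varphi$ it satisfies
\begin{equation}\label{ratio}
\tL^{v,\psi}\Bigl(\frac\varphi\psi\Bigr)=\frac\varphi\psi\Bigl(\frac{\cP_i^v\varphi}{\varphi}-\frac{\cP_i^v\psi}{\psi}\Bigr).
\end{equation}
Its diffusion may explode, and recurrence is understood as in Theorem \ref{Trec}. We shall also use that
\begin{equation}\label{convex}
\cL^v\varphi/\varphi=\cL^v\log\varphi+\langle a\nabla\log\varphi,\nabla\log\varphi\rangle
\quad\text{is convex in }\log\varphi .
\end{equation}

\begin{lemma}\label{Lupper}
If $v\in\cS$, $\psi\in\cW$ is positive and $\cP_i^v\psi\le\lambda\psi$, then $0\le\rho_i(x,v)\le\lambda$ for all $x$.
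\end{lemma}

\begin{proof}
Let $\lambda'>\max\{\lambda,-1\}$. By \eqref{lyap}, the function $\varphi=\psi+\delta\cV$ satisfies $\cP_i^v\varphi\le\lambda'\varphi$ for small $\delta>0$. Since $\varphi\ge\delta$, the It\^o--Krylov formula and Fatou's lemma give $\delta\,\EE_x^v[e^{\int_0^T(r_i-\lambda')dt}]\le\varphi(x)$. Hence $\rho_i(x,v)\le\max\{\lambda,-1\}$. Also $\rho_i\ge0$, because $r_i\ge0$.
\end{proof}

\begin{lemma}\label{Leigen}
For each $v_j\in\cS_j$ there are $\lambda_i^+(v_j)\in[0,\kappa_0]$ and a positive $\psi_i(v_j)\in\cW$ with
\begin{equation}\label{hjb}
\cG_i^{v_j}\psi_i(v_j)=\lambda_i^+(v_j)\psi_i(v_j),\qquad\psi_i(v_j)(0)=1 .
\end{equation}
For every $x$, the number $\lambda_i^+(v_j)$ is the minimum of $\rho_i$ over $v_i\in\cA_i$. Every minimizing selector of \eqref{hjb} attains it.
\end{lemma}

\begin{proof}
Let $(\lambda_n,\psi_n)$ be the Dirichlet eigenpair in $B_n$ from Theorem \ref{Tdir}. For $v_i\in\cA_i$ and $x\in B_n$, the It\^o--Krylov formula gives $\psi_n(x)\le\|\psi_n\|_\infty\EE_x^{v_1,v_2}[e^{\int_0^T(r_i-\lambda_n)dt}]$. Thus $\lambda_n\le\rho_i(x,v_1,v_2)$. In particular $\lambda_n\le\kappa_0$, by Lemma \ref{Lupper} applied to $\cV$.

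By Harnack's inequality and the interior estimates \cite[Corollary 8.21, Theorem 9.11]{GT}, a subsequence of $\psi_n$ converges weakly in $W^{2,p}_{\rm loc}$ and in $C^1_{\rm loc}$. The limit is a positive solution of \eqref{hjb} with $\lambda_i^+(v_j)=\lim\lambda_n$. This number is a lower bound for the cost. By Lemma \ref{Lupper}, it is nonnegative and every minimizing selector attains it.
\end{proof}

The same proof applies to the linear operator $\cP_i^v$ for $v\in\cS$. Hence $\rho_i(v):=\rho_i(x,v)$ does not depend on $x$, and there is a positive $\psi_i^v\in\cW$ with
\[
\cP_i^v\psi_i^v=\rho_i(v)\psi_i^v,\qquad\psi_i^v(0)=1 .
\]

\begin{lemma}\label{Lground}
Let $v\in\cS$, $\psi=\psi_i^v$ and $\lambda=\rho_i(v)$.
\begin{itemize}
\item[(i)] $\tL^{v,\psi}$ is recurrent. Every positive $\varphi\in\cW$ with $\cP_i^v\varphi\le\lambda\varphi$ is a multiple of $\psi$.
\item[(ii)] If $\cU\in\cW$ is positive and $\cP_i^v\cU\le\lambda\cU$ outside $B_R$, then $\psi\le\cU\max_{\partial B_R}(\psi/\cU)$ there.
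\item[(iii)] If $v_i$ minimizes $\rho_i$ over $\cS_i$ against $v_j$, then $v_i$ is a minimizing selector of $\cG_i^{v_j}\psi$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $\tL^{v,\psi}$ is not recurrent. Theorem \ref{Trec} gives a positive $h\in\cW$ with $\tL^{v,\psi}h=-\Ind_{B_{R_0}}$. By \eqref{ratio}, $\cP_i^v(h\psi)\le(\lambda-c\Ind_{B_{R_0}})h\psi$ for some $c>0$. Put $\phi=(h\psi)^{1-\delta}\cV^\delta$. From \eqref{lyap}, \eqref{convex} and $\lambda\ge0$ we get $\cP_i^v\phi\le(\lambda-\delta)\phi$ for small $\delta>0$. This contradicts Lemma \ref{Lupper}. The second assertion follows from recurrence, since $\tL^{v,\psi}(\varphi/\psi)\le0$.

(ii) By \eqref{ratio}, $\cU/\psi$ is a positive supermartingale along the twisted diffusion until it hits $\bar B_R$. By (i), it hits this ball almost surely.

(iii) Let $v'$ be obtained from $v$ by replacing $v_i$ with a minimizing selector of $\cG_i^{v_j}\psi$. Then $\cP_i^{v'}\psi\le\lambda\psi$. Lemma \ref{Lupper} and the optimality of $v_i$ give $\rho_i(v')=\lambda$. By (i) for $v'$, we have $\psi=\psi_i^{v'}$. Hence $\cG_i^{v_j}\psi=\cP_i^{v'}\psi=\lambda\psi=\cP_i^v\psi$.
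\end{proof}

\begin{lemma}\label{Lgrad}
For a game in $\fC_d(\beta,\gamma)$, each positive solution $\psi\in\cW$ of $\cP_i^v\psi=\lambda\psi$ satisfies $|\nabla\psi(x)|\le C\beta(|x|)\psi(x)$, with $C$ independent of $x$.
\end{lemma}

\begin{proof}
Put $t=1/\beta(|x|)\le1$. The function $\psi(x+t\,\cdot)$ solves a uniformly elliptic equation in $B_1$ with uniformly Lipschitz leading coefficients. Its drift $tb$ and potential $t^2(r_i-\lambda)$ are bounded independently of $x$. Apply Harnack's inequality and the interior $W^{2,p}$ estimate with $p>d$.
\end{proof}

\section{Existence of Nash equilibrium}

We prove existence under any one of the following conditions.
\begin{itemize}
\item[(a)] The game belongs to $\fC_d(\beta,\gamma)$ and \eqref{test} holds.
\item[(b)] $d=1$.
\item[(c)] Condition \eqref{prop} holds.
\end{itemize}
Case (c) is the one that the argument of \cite{GKPP} addresses, and we include it for completeness. The next lemma is the new ingredient. In it, $v_i$ need not be a minimizing selector.

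\begin{lemma}\label{Lrec}
Let Assumptions \ref{A1}, \ref{A2} and one of {\rm(a)--(c)} hold. There is a positive $\cU\in\cW$ with the following two properties.
\begin{itemize}
\item[(i)] Outside some ball, $\cP_i^u\cU\le0$ for all $u$ and $i$.
\item[(ii)] If $v\in\cS$, $\lambda\ge0$, and $\psi\in\cW$ is positive with $\cG_i^{v_j}\psi=\lambda\psi$ and $\psi=O(\cU)$, then $\tL^{v,\psi}$ is recurrent.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\cP_i^v\psi\ge\lambda\psi\ge0$ in (ii).

\emph{Case} (a). Take $\cU=\cV$, so that $h=\cV/\psi$ is bounded below by a positive constant. By \eqref{ratio}, \eqref{gap} and \eqref{class},
\[
\tL^{v,\psi}h\le-\Gamma h\le-c\,\gamma(|x|)
\]
outside a ball, for some $c>0$. Lemma \ref{Lgrad}, applied with a minimizing selector of $\cG_i^{v_j}\psi$, shows that the drift of $\tL^{v,\psi}$ is $O(\beta(|x|))$. Let
\[
F(x)=\int_0^{|x|}\int_t^{t+1}\frac{\gamma(s)}{\beta(s)}\,ds\,dt .
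\]
For $|x|\ge1$ the first and second derivatives of $F$ are $O(\gamma(|x|)/\beta(|x|))$, so $\tL^{v,\psi}F\le C\gamma(|x|)$. By \eqref{test}, $F\to\infty$. Theorem \ref{Trec}(iii) now applies to $F+(C/c)h$.

In the other two cases we find positive functions $\cU,\cU_1$ that both satisfy (i), with $\cU_1/\cU\to\infty$. This suffices, since Theorem \ref{Trec}(iii) then applies to $\cU_1/\psi$.

\emph{Case} (b). We work on $[R_0,\infty)$. The negative half-line is treated symmetrically, and the functions are extended to $[-R_0,R_0]$ as positive elements of $\cW$. Put $\hat b=\max_u\bar b(\cdot,u)$ and $\hat\cL=a\partial^2+\hat b\,\partial$. Then $(\hat\cL+\ell)\cV\le0$. Hence the problem
\[
(\hat\cL+\ell)w_n=0,\qquad w_n(R_0)=1,\quad w_n(n)=0
\]
has a unique solution. By the Feynman--Kac formula, $w_n$ increases to the solution
\[
\cU(x)=\hat\EE_x\bigl[e^{\int_0^\tau\ell(X(t))\,dt}\bigr]\le\cV(x),
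\]
where $\tau$ is the almost surely finite hitting time of $R_0$ for the $\hat\cL$-diffusion. Since $\ell>0$, the strong Markov property shows that $\cU$ is nondecreasing. Let
\[
I(x)=\int_{R_0}^x\cU(s)^{-2}\exp\Bigl(-\int_{R_0}^s\hat b/a\Bigr)ds .
\]
Then $\cU_1=(1+I)\cU$ is a second nondecreasing solution, and $w_n=(1-I/I(n))\cU$. As $w_n\to\cU$, we have $I(n)\to\infty$. Finally, every positive nondecreasing solution $w$ satisfies $\cP_i^uw\le(\hat\cL+\ell)w=0$.

\emph{Case} (c). Choose $\theta\in(0,1)$ with $\theta\ell-\max_{i,u}\bar r_i\to\infty$. By Assumption \ref{A1}, $\cL^u(1+|x|^2)\le C(1+|x|^2)$. In view of \eqref{convex} we may take $\cU=\cV^\theta$ and $\cU_1=\cV^\theta(1+|x|^2)^{1-\theta}$.
\end{proof}

We can now carry out the fixed point argument of \cite{BG} and \cite{GKPP}.

\begin{theorem}\label{Texist}
Let Assumptions \ref{A1}--\ref{A3} and one of {\rm(a)--(c)} hold. Then the game has a stationary Nash equilibrium. The positive solution of \eqref{hjb} in $\cW$ is unique. A pair $v\in\cS$ is a Nash equilibrium if and only if $v_i$ is a minimizing selector of \eqref{hjb} for $i=1,2$.
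\end{theorem}

\begin{proof}
Let $\cU$ be as in Lemma \ref{Lrec}. We first claim that for positive $\psi\in\cW$ with $\psi(0)=1$,
\begin{equation}\label{unique}
\cG_i^{v_j}\psi=\lambda\psi,\quad\psi=O(\cU)\qquad\Longrightarrow\qquad
\psi=\psi_i(v_j),\quad\lambda=\lambda_i^+(v_j).
\end{equation}
Lemmas \ref{Lupper} and \ref{Leigen} give $\lambda\ge\lambda_i^+(v_j)\ge0$. Take $v_i$ to be a minimizing selector of \eqref{hjb}. Then \eqref{ratio} gives $\tL^{v,\psi}(\psi_i(v_j)/\psi)\le0$. By Lemma \ref{Lrec} the ratio is constant, which proves \eqref{unique}.

By Lemmas \ref{Lupper}, \ref{Leigen} and \ref{Lground}(i), a positive solution of \eqref{hjb} equals $\psi_i^v$, where $v_i$ is any of its minimizing selectors. By Lemma \ref{Lground}(ii) and Harnack's inequality, it is at most $C\cU$, with $C$ independent of $v_j$. So \eqref{unique} gives uniqueness. If $v$ is a Nash equilibrium, Lemma \ref{Lground}(ii), (iii) and \eqref{unique} show that $\psi_i^v=\psi_i(v_j)$ and that $v_i$ is a minimizing selector. The converse is part of Lemma \ref{Leigen}.

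Let $N_i(v_j)\subset\cS_i$ be the set of minimizing selectors of \eqref{hjb}. It is nonempty and convex. We show that $N_1$ has closed graph; the proof for $N_2$ is the same. Suppose that $v_2^n\to v_2$, $v_1^n\in N_1(v_2^n)$ and $v_1^n\to v_1$. Along a subsequence, $\lambda_1^+(v_2^n)\to\lambda$, and $\psi_n=\psi_1(v_2^n)$ converges weakly in $W^{2,p}_{\rm loc}$ and in $C^1_{\rm loc}$ to a positive function $\psi\le C\cU$.

By Assumption \ref{A3}, each term of $\cP_1^v$ involves at most one strategy. Hence \eqref{top} gives
\[
\cP_1^{w^n,v_2^n}\psi_n\to\cP_1^{w,v_2}\psi\quad\text{weakly in }L^2_{\rm loc}\text{ whenever }w^n\to w\text{ in }\cS_1 .
\]
The choice $w^n=v_1^n$ gives $\cP_1^{v_1,v_2}\psi=\lambda\psi$. Taking every $w^n$ equal to a minimizing selector of $\cG_1^{v_2}\psi$ gives $\cG_1^{v_2}\psi\ge\lambda\psi$. So $\cG_1^{v_2}\psi=\lambda\psi$, and \eqref{unique} yields $v_1\in N_1(v_2)$.

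By Theorem \ref{Tfan}, the map $v\mapsto N_1(v_2)\times N_2(v_1)$ has a fixed point. This is a Nash equilibrium.
\end{proof}

\begin{remark}
Case (a) covers games for which no choice of $\cV$ and $\ell$ gives \eqref{prop}. Let $a=I$, and suppose that $\bar b=-x$ and $\bar r_i=|x|^2/4-|x|$ outside a ball. Then (a) holds with $\cV=e^{|x|^2/4}$ and $\beta(s)=\gamma(s)=1+s$. For $\theta\in(0,1)$, conjugation by $\cV$ turns $\cL^u+\bar r_i/\theta$ near infinity into $\Delta$ plus a potential that tends to $+\infty$. Such an operator has no positive supersolution near infinity.
\end{remark}

\section{Nonexistence of Nash equilibrium}

\begin{theorem}\label{Tnon}
Let $d\ge2$, and let $\beta,\gamma$ be growth functions with $\int_1^\infty\gamma(s)/\beta(s)\,ds<\infty$. There is a game in $\fC_d(\beta,\gamma)$ with $U_1=U_2=\{0,1\}$, $\sigma=\sqrt2\,I$ and $C^\infty$ coefficients that has no stationary Nash equilibrium. In fact, at every $v\in\cS$ some player can lower his or her cost by switching to another stationary strategy.
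\end{theorem}

In this game Player 1 can act only near the origin, and her action imposes a cost on Player 2. Player 2 can pay a small fee to rotate the state inside a distant cone. If Player 1 acts at all, then Player 2 rotates everywhere in the cone beyond some radius, and then Player 1 prefers not to act. If she does not act, he does not rotate, and then she prefers to act.

\subsection{The construction}
We may assume that $\gamma\to\infty$. Indeed, choose $s_n\ge1$ with $s_{n+1}\ge2s_n$ and $\int_{s_n}^\infty\gamma/\beta\le2^{-n}$. Multiplying $\gamma(s)$ by $1+\#\{n:s_n\le s\}$ gives a larger growth function for which the integral still converges.

Write $x=e^yz$ with $y\in\RR$ and $z$ in the unit sphere $\mathbb S$. Then
\[
\Delta=e^{-2y}\Delta',\qquad\Delta'=\partial_y^2+(d-2)\partial_y+\Delta_{\mathbb S}.
\]
The rotation fields $\Omega_{kl}=x_k\partial_l-x_l\partial_k$ commute with $\partial_y$ and $\Delta'$. Put $\Omega=\Omega_{12}$, so that $\Omega z_1=-z_2$ and $\Omega z_2=z_1$.

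We need several smooth functions of $y\ge0$. Mollifying $\gamma(e^y)$ gives a function $G$ with
\[
\gamma(e^y)\le G(y)\le C\gamma(e^y),\qquad0\le G'\le CG .
\]
The function $m_0(y)=e^y\gamma(e^y)/\beta(e^y)$ is integrable on $[0,\infty)$. Define
\[
m(y)=\int_0^\infty\frac{m_0(t)\,dt}{\cosh((y-t)/4)},\qquad
\eps(y)=\Bigl(2\int_y^\infty m\Bigr)^{1/2},\qquad
\mu=\frac m\eps,\qquad A=\frac{e^{2y}G}m .
\]
Here $m$ is integrable and $|m'|\le m/4$. Also $m\ge cm_0$ for some $c>0$, because $\beta$ is doubling. The bound on $m'$ gives $\eps^2\ge8m$. Therefore
\begin{equation}\label{aux}
\begin{gathered}
\eps\downarrow0,\qquad\eps'=-\mu,\qquad\mu\le\eps/8,\qquad|\mu'|\le\mu,\\
7/4\le A'/A\le C,\qquad e^{-y}A\le C\beta(e^y),\qquad e^{2y}/A=\mu\eps/G .
\end{gathered}
\end{equation}

On $\mathbb S$ let $\eta(z)=2z_1-\sqrt3$. Then $|\eta|\le4$, and minimizing a quadratic shows that
\begin{equation}\label{quad}
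\eta^2+z_1\ge3/4 .
\end{equation}
Fix a smooth $\chi:\mathbb S\to[0,1]$ with $\chi=1$ on $\{\eta\ge0\}$ and $\chi=0$ on $\{z_1\le3/4\}$. Fix a smooth $\zeta_0:\RR\to[0,1]$ with $\zeta_0=0$ on $(-\infty,1]$ and $\zeta_0=1$ on $[2,\infty)$. Let $O$ be the open ball of radius $1/8$ about $(0,-\frac12,0,\dots,0)$.

The game has the following parameters, which are chosen later:
\begin{equation}\label{param}
L\ge2\ \text{ with }\eps(L)\le\tfrac18,\qquad\omega\in C_c^\infty(O;[0,1]),\qquad\xi\in\bar B_1,\qquad\kappa>0 .
\end{equation}
Put $\zeta(y)=\zeta_0(y-L+1)$. This function vanishes for $y\le L$, so $|\zeta\eps\eta|\le1/2$. For $u\in\{0,1\}^2$ define the generator
\begin{equation}\label{gen}
\cL^u=\Delta+u_1\omega\langle\xi,\nabla\rangle+\frac Gm\Bigl[-(\zeta_0-\zeta\eps\eta)\,\partial_y+\zeta\,(m+u_2\mu\chi)\,\Omega\Bigr],
\end{equation}
where the last term is zero for $y\le1$. Let
\[
\Psi=\exp\Bigl(\frac12\int_1^{y}\zeta_0A\Bigr)\ \text{ for }y\ge1,\qquad\Psi=1\ \text{ for }|x|\le e .
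\]
Since $\Psi$ is radial and is constant on $O$, the function $\cL^u\Psi$ does not depend on $u$. By \eqref{aux},
\[
\cL^u\Psi/\Psi=-\bigl(\tfrac14+o(1)\bigr)e^{-2y}A^2\qquad\text{as }y\to\infty .
\]
Choose a constant $\Lambda$ such that $r_0:=\Lambda-\cL^u\Psi/\Psi\ge2$ everywhere, and set
\begin{equation}\label{costs}
\bar r_1=r_0+\kappa u_1\omega,\qquad\bar r_2=u_1\omega+u_2\,\zeta\chi e^{-y}.
\end{equation}
We identify $v_i(x)$ with the probability of action $1$, and write $0$ for the pair $(0,0)$. By construction,
\begin{equation}\label{Psi}
\cP_1^v\Psi=(\Lambda+\kappa v_1\omega)\Psi\qquad\text{for all }v\in\cS .
\end{equation}

\begin{lemma}\label{Lgame}
For all parameters as in \eqref{param}, the following hold.
\begin{itemize}
\item[(i)] The game belongs to $\fC_d(\beta,\gamma)$.
\item[(ii)] $\tL^{0,\Psi}$ is not recurrent.
\item[(iii)] If $v_2=1$ a.e. on $\{\chi>0\}$ outside some ball, then $\tL^{v,\Psi}$ is recurrent.
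\item[(iv)] Every $\cL^v$ is recurrent. If $\rho_2(v)=0$, then $r_2(x,v(x))=0$ a.e.
\end{itemize}
\end{lemma}

\begin{proof}
Twisting by $\Psi$ cancels the term $-(G/m)\zeta_0\partial_y$ in \eqref{gen}. Thus for $y\ge L+1$,
\begin{equation}\label{tw}
G^{-1}\tL^{v,\Psi}=G^{-1}e^{-2y}\Delta'+\frac\eta\mu\,\partial_y+\Bigl(1+\frac{v_2\chi}\eps\Bigr)\Omega .
\end{equation}
We apply this operator to three functions. For each of them the first term is $o(1)$ as $y\to\infty$, by \eqref{aux}.

(i) The coefficients are smooth and additive, and $\langle\bar b,x\rangle\le0$ outside $B_1$. So Assumptions \ref{A1} and \ref{A3} hold. The bounds on $\bar b$ and $\bar r_i$ in \eqref{class} follow from \eqref{aux}.

Let $h:\Rd\to[1,5]$ be smooth, with $h=3-z_2+\eps\eta$ for large $y$. Since $z_1+2\eps z_2>0$ on $\{\chi>0,\ y\ge L\}$, \eqref{tw} and \eqref{quad} give
\[
G^{-1}\tL^{u,\Psi}h=-\eta^2-\Bigl(1+\frac{u_2\chi}\eps\Bigr)(z_1+2\eps z_2)+o(1)\le-\frac12
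\]
for large $y$ and all $u$. Since $G\to\infty$, the function $\cV=h\Psi\ge1$ satisfies
\[
\cL^u\cV/\cV\le\Lambda-r_0-G/10\le-r_0-G/20
\]
outside a ball. Take $\ell=r_0+G(\max\{y,0\})/20$. Then $\Gamma=G/20\ge\gamma(|x|)/20$ outside $B_1$. This gives Assumption \ref{A2} and the last bound in \eqref{class}.

(ii) For $J=\eps+1-z_1$ we have $G^{-1}\tL^{0,\Psi}J=-\eta+z_2+o(1)$. This is negative on $\mathcal C=\{y>y_*,\ z_1>1-\delta\}$ if $y_*$ is large and $\delta$ is small. On $\partial\mathcal C$ we have $J\ge J_*:=\min\{\eps(y_*),\delta\}$. So the twisted diffusion started at $x\in\mathcal C$ hits $\partial\mathcal C$ with probability at most $J(x)/J_*$. This is less than $1$ far out on the positive $x_1$-axis.

(iii) The function $F=-\log\eps-z_2$ tends to infinity. For large $y$,
\[
G^{-1}\tL^{v,\Psi}F=(\eta-\chi z_1)/\eps-z_1+o(1).
\]
The continuous function $\eta-\chi z_1$ equals $z_1-\sqrt3$ where $\eta\ge0$, and is at most $\eta$ elsewhere. It is therefore bounded above by a negative constant, and Theorem \ref{Trec}(iii) applies.

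(iv) Recurrence holds because $\cL^vy\le0$ for large $y$. If $\rho_2(v)=0$, then $\cL^v\psi_2^v=-r_2\psi_2^v\le0$. So $\psi_2^v$ is constant and $r_2=0$ a.e.
\end{proof}

\subsection{The optimal response of Player 2}
The main step is to show that any action of Player 1, however slight, eventually outweighs the fee of Player 2.

\begin{lemma}\label{Lresp}
There are $L$ and $\delta_0\in(0,1]$ with the following property. Let $\omega,\xi,\kappa$ be as in \eqref{param}, with $|\xi|\le\delta_0$. Suppose that $v_1\omega$ is not a.e. zero and that $v_2$ minimizes $\rho_2(v_1,\cdot)$ over $\cS_2$. Then $v_2=1$ a.e. on $\{\chi>0\}$ outside some ball.
\end{lemma}

\begin{proof}
Put $\psi=\psi_2^v$ and $\lambda=\rho_2(v)$. By Lemma \ref{Lground}(iii), $\cG_2^{v_1}\psi=\lambda\psi$ and $v_2$ is a minimizing selector. In this proof, the positive constants $C,c,C_1,\dots$ do not depend on $L,\omega,\xi,\kappa$ or $v$. We take $L$ large in terms of these constants only.

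\smallskip
\emph{Step 1: First bounds.} We have $\lambda\le\rho_2(v_1,0)\le1$, and $\lambda>0$ by Lemma \ref{Lgame}(iv). Since $\bar r_2\to0$ at infinity, Lemma \ref{Lground}(ii) with $\cU=1$ shows that $\psi$ is bounded. Outside $B_1$ we have $\cL^0\psi\ge\cG_2^{v_1}\psi\ge0$, and $\cL^0$ is recurrent. By optional stopping,
\begin{equation}\label{max}
\psi\le\psi_{\max}:=\max_{\partial B_1}\psi\qquad\text{outside }B_1 .
\end{equation}

Let $\cL_*=\Delta-(G/m)\zeta_0\partial_y$. This operator is invariant under rotations and reflections, and it does not depend on $L$. In the ball $\{y<L\}$,
\begin{equation}\label{inner}
(\cL_*-\lambda)\psi=-g,\qquad g:=v_1\omega\bigl(\psi+\langle\xi,\nabla\psi\rangle\bigr).
\end{equation}
In $B_2$ this is a linear equation for $\psi$ with uniformly bounded coefficients. So $c\le\psi\le C$ and $|\nabla\psi|\le C_1\psi$ on $\bar B_1$, where we may take $C_1\ge1$. Set $\delta_0=1/(2C_1)$. Then $g\ge v_1\omega\psi/2\ge0$, and
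\[
N:=\int g\,dx>0 .
\]

\smallskip
\emph{Step 2: The gradient near infinity.} Put
\[
P=\partial_y\psi,\qquad D=\Omega\psi,\qquad Q=\sum_{k<l}|\Omega_{kl}\psi|,\qquad f=e^{-y}\eps/G .
\]
Then $Q$ dominates the length of the spherical gradient of $\psi$. Also $f\to0$ and $|f'|\le Cf$. The coefficient of $u_2$ in $\cP_2^{v_1,u_2}\psi$ is
\begin{equation}\label{switch}
(G/\eps)\,\zeta\chi\,(D+f\psi).
\end{equation}
With $T=\min\{0,D+f\psi\}$, the HJB equation for $y>2$ therefore reads
\begin{equation}\label{outer}
\Delta'\psi+A\bigl[-(1-\zeta\eps\eta)P+\zeta mD+\zeta\mu\chi T\bigr]=\lambda e^{2y}\psi .
\end{equation}
Since $T\in W^{1,p}_{\rm loc}$, we have $\psi\in W^{3,p}_{\rm loc}$ there. Let $\iota$ be the indicator of $\{D+f\psi<0\}$. Then
\[
\nabla T=\iota\nabla(D+f\psi),\qquad|T|\le|D|,\qquad\iota f\psi\le|D| .
\]
Define
\[
\cM=A^{-1}\Delta'-(1-\zeta\eps\eta)\partial_y+\zeta(m+\iota\mu\chi)\Omega .
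\]
Apply $\Omega_{kl}$ to \eqref{outer} and divide by $A$. The commutator of $\Omega_{kl}$ and $\Omega$ is a combination of rotation fields, and $|\Omega_{kl}\eta|\le2$. Using \eqref{aux}, we get
\begin{equation}\label{MD}
|\cM(\Omega_{kl}\psi)|\le2\eps(L)|P|+C\mu Q .
\end{equation}
Applying $\partial_y$ instead gives
\begin{align*}
\cM P={}&\Bigl[\frac{A'}A(1-\zeta\eps\eta)-(\zeta\eps)'\eta-\iota\zeta\mu\chi f+\frac{\lambda e^{2y}}A\Bigr]P\\
&-\frac{(A\zeta m)'}AD-\frac{(A\zeta\mu)'}A\chi T-\iota\zeta\mu\chi f'\psi+\frac{2\lambda e^{2y}}A\psi .
\end{align*}
The bracket is at least $1$ for large $L$. By \eqref{aux} and \eqref{max}, the second line is bounded by $C\mu(Q+\lambda)$. Kato's inequality (see the Appendix) gives, in the weak sense,
\begin{equation}\label{MP}
\cM|P|\ge|P|-C\mu(Q+\lambda).
\end{equation}
Let $Y=Q+|P|+\lambda$. If $d(d-1)\eps(L)\le1$, then Kato's inequality, \eqref{MD} and \eqref{MP} give $\cM Y\ge-C_2\mu Y$ weakly on $\{y>2\}$.

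Choose $n$ with $s\beta(s)=o(s^n)$. Since $\psi$ is bounded, Lemma \ref{Lgrad} gives $Y=o(e^{ny})$. For $t\in\{0,n\}$ let $E_t=\exp(ty-4C_2\eps)$. Then
\[
\frac{\cM E_t}{E_t}\le(t+4C_2\mu)\Bigl(\frac{t+4C_2\mu+d-1}A-\frac12\Bigr).
\]
Fix $y_0\ge3$, independent of $L$, so large that
\begin{equation}\label{barr}
\cM E_t\le-C_2\mu E_t,\qquad\cM\eps\ge\mu/4,\qquad\eps\le1\qquad\text{for }y\ge y_0,
\end{equation}
and so large that \eqref{sub} below holds. We require $L>y_0+1$.

Compare $Y$ with a multiple of $E_0$ plus $\delta E_n$ on large annuli, and let $\delta\downarrow0$. Since $E_0$ lies between two positive constants, we obtain
\begin{equation}\label{S}
S:=\sup_{y\ge y_0}Y\le C\max_{y=y_0}Y<\infty .
\end{equation}

\smallskip
\emph{Step 3: The bound $S\le CN$.} We compare $\psi$ with its mirror images, as in the method of moving planes \cite{GNN}. For a unit vector $\nu$ let $R$ be the reflection in $\nu^\perp$, and put
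\[
\Pi=\{y<L,\ \langle x,\nu\rangle>0\},\qquad\varsigma=\langle z,\nu\rangle,\qquad w=\psi-\psi\circ R .
\]
By \eqref{inner}, $(\cL_*-\lambda)w=g\circ R-g$ in $\Pi$. We have $w=0$ on $\nu^\perp$. On the spherical part of $\partial\Pi$ we have $|w|\le\pi S\varsigma$, since $z$ and $Rz$ are at spherical distance at most $\pi\varsigma$.

The drift of $\cL_*$ points towards the origin. So a nonnegative superharmonic function on $\Pi$ that increases along rays is a supersolution of $\cL_*-\lambda$. Two such functions are $e^y\varsigma=\langle x,\nu\rangle$ and $Z=\langle x,\nu\rangle(1+|x|^2)^{-1/2}$, for which
\[
\Delta Z=-\langle x,\nu\rangle\,\frac{d+2+(d-1)|x|^2}{(1+|x|^2)^{5/2}} .
\]
Let $H$ be the Green potential of $|g-g\circ R|$ for the Laplacian in the half-space $\{\langle x,\nu\rangle>0\}$. Its source lies in $B_{5/8}$ and has mass at most $N$. Hence $H+|\partial_yH|\le CN\varsigma$ for $0\le y\le1$. With the cutoff $\phi(y)=1-\zeta_0(y+1)$, it follows that
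\[
(\cL_*-\lambda)(\phi H+CNZ)\le-|g-g\circ R|\qquad\text{in }\Pi
\]
for a suitable $C$. The maximum principle yields $|w|\le\phi H+CNZ+\pi Se^{y-L}\varsigma$. Any two points of $\partial B_1$ are mirror images for some $\nu$, so
\begin{equation}\label{osc}
\operatorname{osc}_{\partial B_1}\psi\le C(N+Se^{-L}).
\end{equation}

Let $\bar\psi(y)$ be the spherical mean of $\psi$. For $0\le y\le1$, \eqref{inner} and the divergence theorem give
\[
|\mathbb S|\,e^{(d-2)y}\,\bar\psi'(y)=\lambda\int_{|x|<e^y}\psi\,dx-N\ge c\lambda-N .
\]
Hence $\bar\psi(1)-\bar\psi(0)\ge c\lambda-CN$. With \eqref{max} and \eqref{osc}, this gives
\[
\lambda+\bigl(\psi_{\max}-\bar\psi(1)\bigr)\le C(N+Se^{-L}).
\]
On the fixed annulus $\{0<y<y_0+1\}$, the function $\psi_{\max}-\psi$ is nonnegative and satisfies $|\cL_*(\psi_{\max}-\psi)|\le C\lambda$. The inhomogeneous Harnack inequality \cite[Theorems 9.20, 9.22]{GT} and the interior estimates now give $\max_{y=y_0}Y\le C(N+Se^{-L})$. Inserting this in \eqref{S}, we obtain, for large $L$,
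\begin{equation}\label{SN}
S\le CN .
\end{equation}

\smallskip
\emph{Step 4: The sign of $D$ on a large sphere.} Suppose that $\nu_2\le-1/2$. Then $O\subset\Pi$, and $O$ is at distance at least $1/8$ from $\nu^\perp$. In particular $g\circ R=0$ in $\Pi$. The function $\hat w=w+\pi Se^{y-L}\varsigma$ satisfies $(\cL_*-\lambda)\hat w\le-g$ and is nonnegative on $\partial\Pi$. So it is nonnegative in $\Pi$.

As $\lambda\le1$, the function $\hat w$ dominates the Green potential of $g$ for $\cL_*-1$ in the half-ball $\Pi\cap\{y<y_0+1\}$. Up to a rotation, this is a fixed smooth operator on a fixed domain, with poles in a fixed compact subset. By positivity of the Green function and Hopf's lemma,
\[
\hat w\ge c_0N\varsigma\qquad\text{on }\Pi\cap\{y=y_0\}.
\]
Since $e^{2y}/A=o(\mu)$, our choice of $y_0$ ensures that
\begin{equation}\label{sub}
(m/G)(\cL_*-\lambda)\bigl[(1+\eps)\varsigma\bigr]=\bigl[\mu+O(e^{2y}/A)\bigr]\varsigma\ge0
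\end{equation}
for $y\ge y_0$, $\varsigma\ge0$ and $\lambda\in[0,1]$. The maximum principle in $\Pi\cap\{y>y_0\}$ now gives $\hat w+c_0Ne^{y-L}\varsigma\ge\frac12c_0N(1+\eps)\varsigma$. By \eqref{SN},
\[
w\ge\bigl(\tfrac12c_0-Ce^{y-L}\bigr)N\varsigma\qquad\text{in }\Pi\cap\{y\ge y_0\}.
\]
Fix $k_0>0$ with $Ce^{-k_0}\le c_0/4$. Put $L'=L-k_0$ and require $L'\ge y_0$.

Let $x=e^{L'}z$ with $z_1\ge1/2$, and let $\nu$ be the unit vector along $(z_2,-z_1,0,\dots,0)$. Then $x\in\nu^\perp$ and $\nu_2\le-1/2$. As we approach $x$ along its sphere, $w/\varsigma$ tends to $2|x|\partial_\nu\psi(x)$. Moreover $D(x)=-(z_1^2+z_2^2)^{1/2}|x|\partial_\nu\psi(x)$. Thus, with $c_1=c_0/32$,
\begin{equation}\label{sign}
D\le-2c_1N\qquad\text{on }\{y=L',\ z_1\ge1/2\}.
\end{equation}

\smallskip
\emph{Step 5: Propagation to infinity.} Let $Y_1=D+2\eps(L)|P|$. By \eqref{MD}, \eqref{MP} and \eqref{SN},
\[
|Y_1|\le C_3N,\qquad\cM Y_1\ge-C\mu N\quad\text{weakly}\qquad\text{for }y\ge y_0 .
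\]
Fix a smooth $\Theta:\mathbb S\to[-c_1,C_3]$ that equals $-c_1$ on $\{z_1\ge3/4\}$ and $C_3$ on $\{z_1\le1/2\}$. For large $L$, \eqref{SN} and \eqref{sign} give $Y_1\le N\Theta$ on $\{y=L'\}$. Also $|\cM\Theta|\le C\mu$. By \eqref{barr} and the maximum principle, there is $C_4$ such that for every $\delta>0$,
\[
Y_1\le N\Theta+C_4N\bigl(\eps(L')-\eps(y)\bigr)+\delta E_n\qquad\text{for }y\ge L' .
\]
Let $\delta\downarrow0$, and take $L$ so large that $C_4\eps(L')\le c_1/2$. Then
\[
D\le-c_1N/2\qquad\text{on }\{y\ge L',\ z_1\ge3/4\}.
\]
Since $N>0$ and $f\psi\to0$, the coefficient \eqref{switch} is strictly negative on $\{\chi>0\}$ outside some ball. The minimizing selector $v_2$ equals $1$ a.e. on that set.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{Tnon}]
Fix $L$ and $\delta_0$ as in Lemma \ref{Lresp}. The number $\rho_1(0)$ and the function $\psi_1^0$ do not depend on $\omega,\xi,\kappa$. By \eqref{Psi} and Lemma \ref{Lupper}, $\rho_1(0)\le\Lambda$. If equality held, Lemma \ref{Lground}(i) would give $\Psi=\psi_1^0$ and the recurrence of $\tL^{0,\Psi}$, contrary to Lemma \ref{Lgame}(ii). So $\rho_1(0)<\Lambda$.

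In $O$ we have $\Delta\psi_1^0=(\rho_1(0)-\Lambda)\psi_1^0<0$. Hence $\nabla\psi_1^0\ne0$ at some point of $O$. We can therefore choose $\xi$ with $|\xi|\le\delta_0$, then $\kappa>0$, and then $\omega\not\equiv0$, such that
\begin{equation}\label{act}
\langle\xi,\nabla\psi_1^0\rangle+\kappa\psi_1^0<0\qquad\text{on }\{\omega>0\}.
\end{equation}
This completes the definition of the game. Suppose that at some $v\in\cS$ neither player has a profitable stationary deviation.

\emph{Case 1: $v_1\omega=0$ a.e.} Then $\rho_2(v)\le\rho_2(v_1,0)=0$. By Lemma \ref{Lgame}(iv), $v_2\zeta\chi=0$ a.e. Thus $\cP_1^v=\cP_1^0$ and $\psi_1^v=\psi_1^0$. By Lemma \ref{Lground}(iii), $v_1$ is a minimizing selector of $\cG_1^{v_2}\psi_1^0$. Now \eqref{act} forces $v_1=1$ a.e. on $\{\omega>0\}$, a contradiction.

\emph{Case 2: $v_1\omega$ is not a.e. zero.} By Lemmas \ref{Lresp} and \ref{Lgame}(iii), $\tL^{v,\Psi}$ is recurrent. By \eqref{Psi} and Lemma \ref{Lupper}, $\rho_1(v)\le\rho_1(0,v_2)\le\Lambda$. Hence \eqref{ratio} gives
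\begin{equation}\label{last}
\tL^{v,\Psi}(\psi_1^v/\Psi)=(\psi_1^v/\Psi)\bigl(\rho_1(v)-\Lambda-\kappa v_1\omega\bigr)\le0 .
\end{equation}
So $\psi_1^v/\Psi$ is constant, and $\kappa v_1\omega=\rho_1(v)-\Lambda\le0$ a.e. This is again a contradiction.
\end{proof}

Theorems \ref{Texist} and \ref{Tnon} together give the integral test.

\begin{theorem}\label{Tmain}
Let $d\ge2$ and let $\beta,\gamma$ be growth functions. Every game in $\fC_d(\beta,\gamma)$ has a stationary Nash equilibrium if and only if $\int_1^\infty\gamma(s)/\beta(s)\,ds=\infty$.
\end{theorem}

\begin{remark}
For $\gamma\equiv1$, the only condition on the gap is the hypothesis \eqref{gap} of \cite{GKPP}. Within these classes it suffices exactly when $\int_1^\infty ds/\beta(s)=\infty$. It therefore suffices for $\beta(s)\sim s\log s$ and fails for $\beta(s)\sim s\log^2s$.

For $\beta(s)=(1+s)^p$ and $\gamma(s)=(1+s)^q$ with $p,q\ge0$, the test is $q\ge p-1$. Our examples have $\ell=O(\beta^2)$. Taking $p$ large shows that for each $\alpha<1/2$, adding the condition $\Gamma\ge\ell^\alpha$ near infinity to Assumptions \ref{A1}--\ref{A3} does not restore existence for $d\ge2$. We do not decide whether \eqref{prop} can be replaced by some sublinear lower bound for $\Gamma$ in terms of $\ell$ when no growth bounds are imposed.
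\end{remark}

\begin{remark}
The example also shows that the continuity asserted in \cite[Theorem 4.3]{GKPP} fails. The strategies $v_2^n=\Ind_{\{|x|>n\}}$ converge to $0$ in $\cS_2$. By Lemma \ref{Lgame}(iii) and the identity in \eqref{last}, $\rho_1(v_1,v_2^n)\ge\Lambda$ for all $v_1\in\cS_1$. Hence
\[
\lambda_1^+(v_2^n)=\Lambda>\rho_1(0)\ge\lambda_1^+(0)\qquad\text{for all }n .
\]
The coupled HJB system does have a positive solution bounded by $\cV$, namely $v=0$, $(\psi_1,\psi_2)=(\Psi,1)$ and $(\lambda_1,\lambda_2)=(\Lambda,0)$. It is not an equilibrium, because $\Lambda$ is not the principal eigenvalue of $\cG_1^0$.
\end{remark}

\appendix
\section{}

We state the standard results used above. For the first, see \cite{QS} and \cite[Theorem 3.1]{GKPP}, and \cite{BNV} for the linear case. It involves no Lyapunov hypothesis.

\begin{theorem}\label{Tdir}
Let Assumption \ref{A1} hold, let $v\in\cS$, and let $\mathcal H$ be $\cG_i^{v_j}$ or $\cP_i^v$. For each $n$ there are $\lambda_n\in\RR$ and $\psi_n\in C(\bar B_n)$, belonging to $W^{2,p}_{\rm loc}(B_n)$ for all $p<\infty$, such that
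\[
\mathcal H\psi_n=\lambda_n\psi_n\ \text{ and }\ \psi_n>0\ \text{ in }B_n,\qquad\psi_n=0\ \text{ on }\partial B_n,\qquad\psi_n(0)=1 .
\]
The sequence $\lambda_n$ is nondecreasing.
\end{theorem}

Next, let $\tL=a_{kl}\partial_{kl}+\langle\tilde b,\nabla\rangle$, where $a$ is as in Assumption \ref{A1} and $\tilde b$ is measurable and locally bounded. Its diffusion is defined up to explosion. We call $\tL$ \emph{recurrent} if, from every starting point, the diffusion almost surely hits one (equivalently, every) ball before explosion. For the following facts see \cite{Bh} and \cite{Pi}; the It\^o--Krylov formula permits test functions in $W^{2,p}_{\rm loc}$, $p>d$.

\begin{theorem}\label{Trec}
\begin{itemize}
\item[(i)] If $\tL$ is recurrent, then every positive $h\in\cW$ with $\tL h\le0$ is constant.
\item[(ii)] If $\tL$ is not recurrent, then the expected time $h(x)$ spent in $B_R$ is finite and positive, belongs to $\cW$, and satisfies $\tL h=-\Ind_{B_R}$.
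\item[(iii)] Suppose that outside some ball $F$ belongs to $W^{2,p}_{\rm loc}$ for some $p>d$ and satisfies $\tL F\le0$. If $F(x)\to\infty$ as $|x|\to\infty$, then $\tL$ is recurrent.
\end{itemize}
\end{theorem}

\begin{theorem}[Fan \cite{Fan}]\label{Tfan}
Let $K$ be a nonempty compact convex subset of a locally convex Hausdorff space. A set-valued map from $K$ to $K$ with closed graph and nonempty convex values has a fixed point.
\end{theorem}

Finally, Kato's inequality \cite{Ka} states that $\Delta|w|\ge\operatorname{sgn}(w)\Delta w$ in the sense of distributions, for $w\in W^{2,1}_{\rm loc}$. Since $\nabla|w|=\operatorname{sgn}(w)\nabla w$, the same inequality holds for the operator $\cM$ of Section 5. The comparisons in Steps 2 and 5 of Lemma \ref{Lresp} use the maximum principle for weak subsolutions \cite[Theorem 8.1]{GT}. In Step 2 it is applied after dividing by the positive supersolution $E_0$.

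\end{document}
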